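\documentclass[10pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Lasso}{Lasso}
\DeclareMathOperator{\PosLasso}{PosLasso}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A Short Proof that Diagonal Linear Networks\\ Follow the Lasso Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A diagonal linear network writes a linear predictor as the component-wise product of two weight vectors. Berthier (2025) proved that the time average of its gradient flow, started near the origin, follows the regularization path of the lasso. The average is asymptotically optimal when the rescaled path is monotone, and its suboptimality is otherwise bounded in terms of the failure of monotonicity. We give a short, self-contained proof of both results under the original assumptions, including weight decay and singular Hessians. The proof rests on the envelope formula and one integration by parts. It needs no uniform bound on the trajectories and no regularity theory for complementarity problems. It also removes one of the two terms of the error bound, and gives an explicit constant that does not depend on the initialization.
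\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph*{Context.}
Neural networks trained by gradient methods often select simple predictors although the loss does not ask for it. Diagonal linear networks (DLNs) are among the few models where this effect can be described exactly. Let $M\in\R^{d\times d}$ be symmetric positive semidefinite, let $r\in\Span M$, and set
\[
\ell(x)=\tfrac12\langle x,Mx\rangle-\langle r,x\rangle\,,\qquad x\in\R^d\,.
\]
A DLN writes $x$ as the component-wise product $u\circ v$. With a weight decay $\lambda\geq0$, it is trained by
\begin{equation}\label{eq:flow-uv}
\frac{\diff}{\diff t}(u,v)=-\nabla L(u,v)\,,\qquad
L(u,v)=\ell(u\circ v)+\frac\lambda2\left(\|u\|^2+\|v\|^2\right).
\end{equation}
For $\lambda=0$ and a vanishing initialization, the endpoint of training has the least $1$-norm among the minimizers of $\ell$ \cite{woodworth}. Berthier \cite{berthier25} extended this picture to the whole trajectory. He showed that at a suitably rescaled time $s$, the time average of $u\circ v$ minimizes $\Lasso(\cdot,s)$ exactly or approximately, where
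\[
\Lasso(x,\mu)=\ell(x)+\Big(\lambda+\frac1\mu\Big)\|x\|_1\,,\qquad\mu>0\,.
\]

\paragraph*{Contributions.}
We give a simpler proof of the four main theorems of \cite{berthier25}. The original proof compares the network with the lasso path after three preparations. We show that none of them is needed.
\begin{enumerate}
\item In \cite[Sec.~4.3]{berthier25}, the trajectories are bounded uniformly in time and in the initialization scale. This takes five lemmas, a Bregman projection and Carath\'eodory's theorem for cones. But only the logarithm of the trajectory enters the comparison. A bound that grows linearly in time is therefore enough, and it takes one line.
\item In \cite[Secs.~4.4--4.5]{berthier25}, the dual path of the lasso is studied through parametric linear complementarity problems, so that it can be differentiated and its derivative bounded. We differentiate the optimal \emph{value} instead. Its derivative is given by the envelope formula, which follows at once from the definition of a minimum.
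\item In \cite[Sec.~4.7]{berthier25}, monotone paths are shown to be absolutely continuous. In our proof, the increments of the path appear only in an integration by parts against a smooth function. This applies equally to monotone and to absolutely continuous paths.
\end{enumerate}
What remains is two elementary lemmas and one computation. No result beyond textbook calculus is quoted.

\paragraph*{Outline.}
Sec.~\ref{sec:uv} states the theorems for $x=u\circ v$ and discusses earlier work. Sec.~\ref{sec:uu} states their analogues for $x=u\circ u$. The theorems carry the same numbers as in \cite{berthier25}. Sec.~\ref{sec:proof-uu} proves the $u\circ u$ case, and Sec.~\ref{sec:proof-uv} deduces the $u\circ v$ case by a change of variables.

\paragraph*{Notations.}
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Euclidean structure, and $\one=(1,\dots,1)$. Inequalities, monotonicity, squares, exponentials and the parts $x_\pm=\max(\pm x,0)$ are understood coordinate by coordinate. Throughout,
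\begin{equation}\label{eq:constants}
R=(-2\min\ell)^{1/2}\,,\qquad K=1+\lambda+R\max_iM_{ii}^{1/2}\,,\qquad C=R\sqrt{2K}\,.
\end{equation}

\section{The \texorpdfstring{$u\circ v$}{uv} case --- statements}\label{sec:uv}

\paragraph*{Setting.}
Fix $\beta,\gamma\in\R^d$ with $\beta_i\neq\pm\gamma_i$ for every $i$. For $0<\eps<1$, let $(u^\eps,v^\eps)$ solve Eq.~\eqref{eq:flow-uv} from $\sqrt\eps\,(\beta,\gamma)$, and let $x^\eps=u^\eps\circ v^\eps$. The rescaled time is $s=2t/\log\frac1\eps$. We write $\overline x^\eps(s)$ for the average of $x^\eps$ over $0\leq t\leq\frac s2\log\frac1\eps$.

Let $\Lasso_*(\mu)$ be the minimum of $\Lasso(\cdot,\mu)$ on $\R^d$. A \emph{lasso path} is any choice of a minimizer $x(\mu)$ for each $\mu>0$. Its \emph{rescaled path} is
\[
z(\mu)=\mu x(\mu)\,,\qquad z(0)=0\,.
\]
The rescaled path vanishes near $\mu=0$: if $\mu\|r\|_\infty<1$ and $x\neq0$, then
\begin{equation}\label{eq:small}
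\Lasso(x,\mu)\geq\Big(\frac1\mu-\|r\|_\infty\Big)\|x\|_1>0=\Lasso(0,\mu)\,.
\end{equation}

\subsection{Exact connection for a monotone lasso path}

\begin{theorem}\label{thm:mono-uv}
Suppose that, for some lasso path, each coordinate of $z$ is a monotone function of $\mu$. Then for every $s>0$,
\[
\lim_{\eps\to0}\Lasso(\overline x^\eps(s),s)=\Lasso_*(s)\,.
\]
\end{theorem}

\subsection{Approximate connection for a general lasso path}

\begin{theorem}\label{thm:gen-uv}
Take a lasso path that is absolutely continuous on compact subsets of $(0,\infty)$, and set
\begin{equation}\label{eq:down-uv}
z^\downarrow(s)=\sum_{i=1}^d\int_0^s(1+\mu)\left[\Big(\frac{\diff (z_i)_+}{\diff\mu}\Big)_-+\Big(\frac{\diff (z_i)_-}{\diff\mu}\Big)_-\right]\diff\mu\,.
\end{equation}
Then for every $s>0$, with $C$ given by Eq.~\eqref{eq:constants},
\[
\limsup_{\eps\to0}\Lasso(\overline x^\eps(s),s)\leq\Lasso_*(s)+C\,(1+\lambda s)\,\frac{z^\downarrow(s)^{1/2}}{s}\,.
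\]
\end{theorem}

This implies \cite[Thm.~2.2]{berthier25}, where the error term is
\[
C(d,M,r,\lambda,\beta,\gamma)\,(1+\lambda s)\left[\frac{z^\downarrow(s)^{1/2}}{s}+\frac{z^\downarrow(s)}{s^2}\right]
\]
with an unspecified positive constant.

\subsection{Related work and remarks}

\paragraph*{Origin of the ideas.}
The closest work is \cite{berthier25}, which contains the only earlier proof of these theorems in full generality that we know of. We keep several of its ideas:
\begin{itemize}
\item the variables $z^\eps$ and $w^\eps$ of Sec.~\ref{sec:proof-uu}, the latter up to a small shift;
\item the plan of bounding first the distance to the path in the seminorm of $M$, by inspecting signs, and then the suboptimality divided by $1+\lambda\mu$;
\item the reductions of Sec.~\ref{sec:proof-uv}.
\end{itemize}
That paper traces the role of monotonicity back to Kaneko \cite{kaneko}. Exponential formulas such as Eq.~\eqref{eq:exp} are standard for DLNs \cite{woodworth}, and the linear growth bound is a routine computation for homogeneous models. The envelope formula is classical, see \cite{milgrom}, and energy balances of the same kind are familiar in the theory of rate-independent systems \cite{mielke}. Our contribution is to show that these elementary facts can replace the three preparations listed in the introduction.

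\paragraph*{Other related work.}
Thm.~\ref{thm:mono-uu} below was first obtained for anti-correlated features in \cite{berthier23}. Pesme and Flammarion \cite{pesme} described the limit of DLN trajectories as a sequence of jumps between saddles, and related it to the inverse scale space flow. For that flow, Osher et al.\ \cite[Sec.~3.2]{osher} had shown, under assumptions on the design, that the time average equals the lasso path as long as no variable leaves the support. More recently, Berthier and Pillaud-Vivien \cite{bpv} identified the limiting dynamics of general mirror flows through the convergence theory of subgradient flows. Our proof works at a fixed $\eps$ and never constructs a limiting flow.

\paragraph*{Remarks.}
The proof uses only that $z$ has bounded variation on $[0,s]$. It thus also covers discontinuous paths of bounded variation, with $z^\downarrow$ read as a Stieltjes integral. The uniform bound of \cite[Prop.~4.1]{berthier25} has an interest of its own; we bypass it and do not reprove it.

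\section{The \texorpdfstring{$u\circ u$}{u squared} case --- statements}\label{sec:uu}

\paragraph*{Setting.}
Fix $\alpha\in\R^d$ with no zero coordinate. For $0<\eps<1$, let $u^\eps$ solve
\begin{equation}\label{eq:flow-uu}
\frac{\diff u}{\diff t}=-\nabla L(u)=-2u\circ\left(\nabla\ell(u^2)+\lambda\one\right),\qquad L(u)=\ell(u^2)+\lambda\|u\|^2\,,
\end{equation}
from $\sqrt\eps\,\alpha$, and let $x^\eps=(u^\eps)^2$. The rescaled time is now $s=4t/\log\frac1\eps$, and $\overline x^\eps(s)$ is the average of $x^\eps$ over $0\leq t\leq\frac s4\log\frac1\eps$.

Let $\PosLasso_*(\mu)$ be the minimum of $\Lasso(\cdot,\mu)$ on $\{x\geq0\}$. A \emph{positive lasso path} is any choice of minimizers $x(\mu)$, $\mu>0$, of this constrained problem. We again set $z(\mu)=\mu x(\mu)$ and $z(0)=0$. By Eq.~\eqref{eq:small}, $z$ vanishes near $0$.

\subsection{Exact connection for a monotone positive lasso path}

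\begin{theorem}\label{thm:mono-uu}
Suppose that $z$ is nondecreasing for some positive lasso path. Then for every $s>0$,
\[
\lim_{\eps\to0}\Lasso(\overline x^\eps(s),s)=\PosLasso_*(s)\,.
\]
\end{theorem}

\subsection{Approximate connection for a general positive lasso path}

\begin{theorem}\label{thm:gen-uu}
Take a positive lasso path that is absolutely continuous on compact subsets of $(0,\infty)$, and set
\begin{equation}\label{eq:down-uu}
z^\downarrow(s)=\sum_{i=1}^d\int_0^s(1+\mu)\Big(\frac{\diff z_i}{\diff\mu}\Big)_-\diff\mu\,.
\end{equation}
Then for every $s>0$, with $C$ given by Eq.~\eqref{eq:constants},
\[
\limsup_{\eps\to0}\Lasso(\overline x^\eps(s),s)\leq\PosLasso_*(s)+C\,(1+\lambda s)\,\frac{z^\downarrow(s)^{1/2}}{s}\,.
\]
\end{theorem}

\section{The \texorpdfstring{$u\circ u$}{u squared} case --- proofs}\label{sec:proof-uu}

After a sketch in Sec.~\ref{sec:sketch}, we prove one lemma on the network in Sec.~\ref{sec:network} and one on the lasso in Sec.~\ref{sec:path}. Sec.~\ref{sec:main} combines them and proves both theorems at once.

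\paragraph*{Notations for the proofs.}
Set $A=M^{1/2}$. As $r\in\Span M$, we can write $r=Ay$ with $y\in\Span A$. Then
\[
\ell(x)=\tfrac12\|Ax-y\|^2-\tfrac12\|y\|^2\,,\qquad\text{so that }\|y\|=R\,.
\]
Set $b=r-\lambda\one$ and, for $\mu\geq0$ and $\zeta\in\R^d$,
\[
F_\mu(\zeta)=\tfrac12\|A\zeta\|^2+\langle\one-\mu b,\zeta\rangle\,.
\]
This is the lasso objective, rescaled so as to be affine in $\mu$:
\begin{equation}\label{eq:scaling}
F_\mu(\mu x)=\mu^2\Lasso(x,\mu)\qquad\text{for }x\geq0\,,\ \mu>0\,.
\end{equation}

Fix $s>0$ and write $T=\log\frac1\eps$. From now on, $x^\eps$ is viewed as a function of the rescaled time. We call this time $\mu\in[0,s]$, like the lasso parameter, and a prime denotes $\diff/\diff\mu$. Define
\[
z^\eps(\mu)=\int_0^\mu x^\eps(\nu)\,\diff\nu\,,\qquad
w^\eps(\mu)=\nabla F_\mu(z^\eps(\mu))=Mz^\eps(\mu)+\one-\mu b\,.
\]
A linear change of time preserves averages, so $z^\eps(s)=s\,\overline x^\eps(s)$.

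\subsection{Sketch of the argument}\label{sec:sketch}

This subsection is only a guide; take $\lambda=0$ in it. The velocity of $z^\eps$ turns out to be $\alpha^2\circ\exp(-Tw^\eps)$. For large $T$, a coordinate of $z^\eps$ therefore barely moves while the corresponding partial derivative of $F_\mu$ is positive. Up to a small error, $F_\mu(z^\eps(\mu))$ can then increase only through the explicit dependence of $F_\mu$ on $\mu$, which contributes $-\langle r,z^\eps\rangle$ to its derivative. By the envelope formula, the optimal value has derivative $-\langle r,z\rangle$. So the suboptimality grows at a rate of at most about
\[
\langle r,z-z^\eps\rangle\leq R\,\|A(z^\eps-z)\|\,.
\]
An integration by parts shows that the right-hand side stays small unless some coordinate of $z$ decreases.

\subsection{Bounds along the trajectory}\label{sec:network}

\begin{lem}\label{lem:network}
There is $\delta=\delta(\eps)>0$, tending to $0$ with $\eps$, such that for all small enough $\eps$, all $\mu\in[0,s]$ and all $i$,
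\[
\langle w^\eps(\mu),x^\eps(\mu)\rangle\leq\delta\,,\qquad-\delta\leq w_i^\eps(\mu)\leq K(1+\mu)\,.
\]
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:flow-uu}, $(x^\eps)'=-Tx^\eps\circ(Mx^\eps-b)=-Tx^\eps\circ(w^\eps)'$. Since $x^\eps(0)=e^{-T}\alpha^2$ and $w^\eps(0)=\one$, this integrates to
\begin{equation}\label{eq:exp}
x^\eps=\alpha^2\circ\exp(-Tw^\eps)\,.
\end{equation}
As $ae^{-Ta}\leq1/T$ for every real $a$, we get $\langle w^\eps,x^\eps\rangle\leq\|\alpha\|^2/T$. Next,
\[
\langle\one,x^\eps\rangle'=T\left(\langle y,Ax^\eps\rangle-\|Ax^\eps\|^2-\lambda\langle\one,x^\eps\rangle\right)\leq TR^2\,.
\]
This rules out blow-up of the flow and gives $x_i^\eps\leq\|\alpha\|^2+TR^2s$ on $[0,s]$. Taking logarithms in Eq.~\eqref{eq:exp}, we see that the two bounds involving $\delta$ hold with
\[
\delta=\frac1T\max\left(\|\alpha\|^2,\ \log\frac{\|\alpha\|^2+TR^2s}{\min_i\alpha_i^2}\right)\xrightarrow[\eps\to0]{}0\,.
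\]
Finally, $L$ is nonincreasing along its gradient flow, so at all times
\[
\|Ax^\eps-y\|^2=R^2+2\ell(x^\eps)\leq R^2+2L(\sqrt\eps\,\alpha)\xrightarrow[\eps\to0]{}R^2\,.
\]
We have $(w^\eps)'=A(Ax^\eps-y)+\lambda\one$, and the $i$-th row of $A$ has norm $M_{ii}^{1/2}$. Hence $(w_i^\eps)'\leq K$ for small $\eps$, and $w_i^\eps(\mu)\leq1+K\mu\leq K(1+\mu)$.
\end{proof}

\subsection{The positive lasso path and the envelope formula}\label{sec:path}

Under the assumption of either theorem, there are nondecreasing functions $P,N:[0,s]\to\R^d$, vanishing at $0$, such that
\begin{equation}\label{eq:jordan}
z=P-N\,,\qquad\int_0^s(1+\mu)\,\langle\one,\diff N(\mu)\rangle=z^\downarrow(s)\,.
\end{equation}
For Thm.~\ref{thm:mono-uu}, take $P=z$ and $N=0$, and set $z^\downarrow(s)=0$. For Thm.~\ref{thm:gen-uu}, $z$ is absolutely continuous on $[0,s]$ because it vanishes near $0$; take for $P$ and $N$ the primitives of $(z')_+$ and $(z')_-$. We use the assumptions only through Eq.~\eqref{eq:jordan}.

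By Eq.~\eqref{eq:scaling}, $z(\mu)$ minimizes $F_\mu$ on $\{\zeta\geq0\}$ for $\mu>0$, and this is also clear for $\mu=0$. Set
\[
V(\mu)=F_\mu(z(\mu))\,,\qquad w(\mu)=\nabla F_\mu(z(\mu))=Mz(\mu)+\one-\mu b\,.
\]

\begin{lem}\label{lem:path}
On $[0,s]$, we have $w\geq0$ and $\|Az(\mu)\|\leq\mu R$. Moreover, $V$ is Lipschitz and $V'=-\langle b,z\rangle$ almost everywhere.
\end{lem}

\begin{proof}
Increasing a coordinate of $z(\mu)$, or multiplying $z(\mu)$ by a positive scalar, cannot decrease $F_\mu$. Hence $w\geq0$ and $\langle w,z\rangle=0$. The equality reads
\[
\|Az\|^2=\mu\langle y,Az\rangle-(1+\lambda\mu)\langle\one,z\rangle\leq\mu R\,\|Az\|\,.
\]
Next, for all $\mu,\nu\in[0,s]$,
\[
V(\nu)\leq F_\nu(z(\mu))=V(\mu)-(\nu-\mu)\langle b,z(\mu)\rangle\,.
\]
The roles of $\mu$ and $\nu$ can be exchanged and $z$ is bounded by Eq.~\eqref{eq:jordan}, so $V$ is Lipschitz. At a point $\mu\in(0,s)$ where $V$ is differentiable, divide by $\nu-\mu$ and let $\nu\to\mu$ from each side. This gives $V'(\mu)=-\langle b,z(\mu)\rangle$.
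\end{proof}

\subsection{Proof of Theorems \ref{thm:mono-uu} and \ref{thm:gen-uu}}\label{sec:main}

Take $\eps$ small enough for Lemma~\ref{lem:network}, and define
\[
h=z^\eps-z\,,\qquad E(\mu)=F_\mu(z^\eps(\mu))-V(\mu)\,.
\]
By Eq.~\eqref{eq:scaling}, the suboptimality that we want to bound is $E(s)/s^2$. Expanding the quadratic $F_\mu$ around $z$ and around $z^\eps$ gives
\begin{equation}\label{eq:taylor}
\langle w,h\rangle+\tfrac12\|Ah\|^2=E=\langle w^\eps,h\rangle-\tfrac12\|Ah\|^2\,.
\end{equation}
By the chain rule and Lemma~\ref{lem:path}, $E$ is Lipschitz, $E(0)=0$, and
\begin{equation}\label{eq:energy}
E'=\langle w^\eps,x^\eps\rangle-\langle b,h\rangle\qquad\text{almost everywhere.}
\end{equation}

\paragraph*{Distance to the path.}
Let $\sigma\in[0,s]$. The function $w^\eps$ is continuously differentiable, and $h=z^\eps-P+N$ has bounded variation with $h(0)=0$. Integration by parts for Riemann--Stieltjes integrals \cite[Ch.~7]{apostol}, which does not require $h$ to be continuous, gives
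\begin{align*}
\langle w^\eps(\sigma),h(\sigma)\rangle
&=\int_0^\sigma\big(\langle Mx^\eps-b,h\rangle+\langle w^\eps,x^\eps\rangle\big)\,\diff\mu\\
&\qquad-\int_0^\sigma\langle w^\eps,\diff P\rangle+\int_0^\sigma\langle w^\eps,\diff N\rangle\,.
\end{align*}
Subtract $E(\sigma)$, using Eq.~\eqref{eq:taylor} on the left and the integral of Eq.~\eqref{eq:energy} on the right. Since $Mh=w^\eps-w$, we obtain
\[
\tfrac12\|Ah(\sigma)\|^2=\int_0^\sigma\langle x^\eps,w^\eps-w\rangle\,\diff\mu-\int_0^\sigma\langle w^\eps,\diff P\rangle+\int_0^\sigma\langle w^\eps,\diff N\rangle\,.
\]
Here $\langle x^\eps,w\rangle\geq0$, as both vectors are nonnegative. The three bounds of Lemma~\ref{lem:network} now apply to the three integrals, in this order:
\begin{equation}\label{eq:distance}
\tfrac12\|Ah(\sigma)\|^2\leq D_\eps:=\delta s+\delta\|P(s)\|_1+Kz^\downarrow(s)\qquad\text{for all }\sigma\in[0,s]\,.
\end{equation}

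\paragraph*{Suboptimality.}
Let $\kappa=1+\lambda\mu$. By the definitions of $w$ and $b$, and by Lemma~\ref{lem:path},
\[
\kappa b+\lambda w=r+\lambda Mz=A(y+\lambda Az)\,,\qquad\|y+\lambda Az\|\leq\kappa R\,.
\]
Eq.~\eqref{eq:taylor} gives $E\geq\langle w,h\rangle$. Together with Eqs.~\eqref{eq:energy}, \eqref{eq:distance} and $\kappa\geq1$, this yields almost everywhere
\[
\Big(\frac E\kappa\Big)'=\frac{\kappa E'-\lambda E}{\kappa^2}
\leq\frac{\kappa\delta-\langle\kappa b+\lambda w,h\rangle}{\kappa^2}
\leq\frac{\delta+R\,\|Ah\|}{\kappa}\leq\delta+R\sqrt{2D_\eps}\,.
\]
We integrate over $[0,s]$. As $\overline x^\eps(s)\geq0$ is feasible for the positive lasso,
\[
0\leq\Lasso(\overline x^\eps(s),s)-\PosLasso_*(s)=\frac{E(s)}{s^2}\leq\frac{1+\lambda s}{s}\left(\delta+R\sqrt{2D_\eps}\right).
\]
When $\eps\to0$, we have $\delta\to0$ and $D_\eps\to Kz^\downarrow(s)$. This proves Thm.~\ref{thm:gen-uu}. It also proves Thm.~\ref{thm:mono-uu}, where $z^\downarrow(s)=0$. \qed

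\section{The \texorpdfstring{$u\circ v$}{uv} case --- proofs}\label{sec:proof-uv}

As in \cite[Sec.~5]{berthier25}, we double the dimension and apply the results of Sec.~\ref{sec:uu}.

\subsection{Reductions}

For $(\xi,\eta)\in\R^{2d}$, let $\widetilde\ell(\xi,\eta)=\ell(\xi-\eta)$. This is the quadratic associated with
\[
\widetilde M=\begin{pmatrix}M&-M\\-M&M\end{pmatrix},\qquad\widetilde r=\begin{pmatrix}r\\-r\end{pmatrix}\in\Span\widetilde M\,.
\]
The matrix $\widetilde M$ is positive semidefinite and has the same diagonal entries as $M$, and $\min\widetilde\ell=\min\ell$. The constants of Eq.~\eqref{eq:constants} are therefore unchanged. Let $\widetilde{\Lasso}$ be the lasso objective built on $\widetilde\ell$.

\paragraph*{The lasso.}
For $\xi,\eta\geq0$, the triangle inequality gives
\begin{equation}\label{eq:lift}
\Lasso(\xi-\eta,\mu)\leq\widetilde{\Lasso}((\xi,\eta),\mu)\,,
\end{equation}
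with equality when $(\xi,\eta)=(x_+,x_-)$ for some $x\in\R^d$. Hence the positive lasso of $\widetilde\ell$ has minimum $\Lasso_*(\mu)$. Moreover, a lasso path $x(\mu)$ of $\ell$ yields the positive lasso path $(x(\mu)_+,x(\mu)_-)$ of $\widetilde\ell$, whose rescaled path is $\widetilde z=(z_+,z_-)$.

\paragraph*{The dynamics.}
Let $p=(u^\eps+v^\eps)/2$ and $q=(u^\eps-v^\eps)/2$. Then $x^\eps=p^2-q^2$, and Eq.~\eqref{eq:flow-uv} becomes
\[
\frac{\diff p}{\diff t}=-p\circ\left(\nabla\ell(x^\eps)+\lambda\one\right),\qquad
\frac{\diff q}{\diff t}=-q\circ\left(-\nabla\ell(x^\eps)+\lambda\one\right).
\]
Since $\nabla\widetilde\ell(p^2,q^2)=(\nabla\ell(x^\eps),-\nabla\ell(x^\eps))$, the pair $(p,q)$ solves Eq.~\eqref{eq:flow-uu} for $\widetilde\ell$ in the time $t/2$. It starts from $\sqrt\eps\,\alpha$, where $\alpha=\frac12(\beta+\gamma,\beta-\gamma)$ has no zero coordinate. Its rescaled time is $4(t/2)/\log\frac1\eps$, which is that of Sec.~\ref{sec:uv}.

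\subsection{Proof of Theorems \ref{thm:mono-uv} and \ref{thm:gen-uv}}

Let $(\xi^\eps,\eta^\eps)$ be the average of $(p^2,q^2)$ up to the rescaled time $s$. Then $\overline x^\eps(s)=\xi^\eps-\eta^\eps$, and by Eq.~\eqref{eq:lift},
\[
0\leq\Lasso(\overline x^\eps(s),s)-\Lasso_*(s)\leq\widetilde{\Lasso}((\xi^\eps,\eta^\eps),s)-\Lasso_*(s)\,.
\]
The right-hand side is the suboptimality studied in Sec.~\ref{sec:uu}, for the loss $\widetilde\ell$.

In Thm.~\ref{thm:mono-uv}, each $z_i$ is monotone and vanishes near $0$, so $\widetilde z$ is nondecreasing. By Thm.~\ref{thm:mono-uu}, the right-hand side tends to $0$.

In Thm.~\ref{thm:gen-uv}, the path $(x(\mu)_+,x(\mu)_-)$ is absolutely continuous on compact subsets of $(0,\infty)$, because $x\mapsto x_\pm$ is Lipschitz. The quantity \eqref{eq:down-uu} for $\widetilde z$ is the quantity \eqref{eq:down-uv} for $z$. Thm.~\ref{thm:gen-uu} then gives the stated bound. \qed

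\end{document}
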